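# LENSES THAT FOCUS THEMSELVES: END-TO-END SGD RECOVERS OBLIQUE DECISION TREES FROM ROOT TO LEAVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The "layers as lenses" hypothesis attributes feature learning in gated networks to feedback between gates that reweight one another's data. Its test problem is the complete, orthogonal, balanced oblique decision tree, whose routing coordinates are jointly independent of the label. We prove that this feedback solves the test problem at every depth. A tree-shaped Deep Linearly Gated Network, with exactly one gate per tree node, is trained by perturbed SGD from a small initialization. All layers are updated together, on one loss and with one constant step size. With polynomially many samples and steps, training recovers every hyperplane and reaches arbitrarily small test error. No hyperparameter depends on the level of a routing gate, yet the levels are learned from the root downward, at times given by an explicit formula. The proof shows that the Hessian at each saddle selects the next split, that nonlinear feedback sharpens this split, and that later layers correct the earlier ones, so errors do not compound with depth.

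## 1 INTRODUCTION

Deep networks are trained end to end, and appear to discover hierarchical structure in an order that nobody has scheduled. The closest mathematical accounts of this behavior fall into three families.

1. *Deep hierarchies can be learned under a designed schedule.* Daniely (2026) and Ren et al. (2026a;b) allow unbounded depth, but train one layer at a time. Allen-Zhu & Li (2023) update layers jointly and show that later layers correct earlier ones, using a specialized algorithm for deep quadratic targets. Joint training has also been analyzed at fixed depth on Gaussian mixtures (arXiv:2612.17802).
2. *Small initialization produces stages.* This is known for deep linear networks (Saxe et al., 2019; Jacot et al., 2021) and for two-layer networks on targets with few relevant directions (Abbe et al., 2023). These results do not cover a deep product of saturating gates.
3. *Routers and experts can teach each other.* Guarantees exist for one level of gating (Makkuva et al., 2020; Liao & Kyrillidis, 2025; Candocia et al., 2026). The onset of specialization has been studied by linearization (Rastegar, 2026; arXiv:2612.45011).

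Banerjee et al. (2025) proposed a concrete version of the question: train a Deep Linearly Gated Network (DLGN) on labels from a complete, orthogonal, balanced oblique decision tree (COB-ODT). They hypothesized that label discontinuities attract model discontinuities. *Layers as Lenses* (Anonymous, 2027) proposed a mechanism, in which each gate separates data weighted by the other gates. That paper determines the signs of two mixed second derivatives for a single path, and observes experimentally that parents are captured before children. It leaves open whether the mechanism can learn the tree. We prove that it can.

### 1.1 Contributions

Theorem 3.1 shows that end-to-end training recovers every COB-ODT in polynomial time, with an exponent independent of the depth. The number of relevant directions may equal the input dimension. There is no overparameterization, freezing, auxiliary loss or annealing. The theorem also determines when each routing level is captured. To our knowledge, it is the first recovery guarantee for gradient training on this data model.

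Theorems 3.2–3.4 isolate the three mechanisms behind the result. Section 4 states its limitations, and all proofs are in the appendix.

## 2 DATA, ARCHITECTURE AND TRAINING

### 2.1 The Data Setting

Fix a depth $D\ge2$ and a dimension $d\ge 2^D-1$. Nodes are words over $\{+,-\}$ of length at most $D-1$, and the level $|i|$ of a node is its length. The $n=2^{D-1}$ nodes of level $D-1$ are *leaves*, always denoted by $j$. The others are *routing nodes*. We write $i\preceq i'$ if $i$ is a prefix of $i'$. For $i\prec i'$, the letter following $i$ in $i'$ is $\tau_{ii'}\in\{\pm1\}$.

The nodes carry unknown orthonormal vectors $u_i$. An input $x\sim N(0,I_d)$ moves from $i$ to the child given by the sign of $x_i:=u_i\cdot x$. Its label is $y=\operatorname{sign}(x_j)$, where $j$ is the leaf reached. We write $\mathbb 1_i$ for the indicator of reaching $i$.

Inputs uniform on the sphere, as in Anonymous (2027), reduce to this setting on multiplication by an independent chi-distributed length. Negating $u_i$ at a routing node and exchanging its two subtrees leaves $y$ unchanged. We call trees related by such moves *presentations* of the same tree.

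The label is independent of all routing coordinates taken together. Every true routing split therefore has zero gain under any impurity criterion, even when its ancestors are known.

### 2.2 The Architecture Setting

Let $\phi(t)=1/(1+e^{-t})$, $\psi=2\phi-1$ and $\chi(t)=\psi(\rho t)$. The parameters $\theta$ are a *router* $w_i\in\mathbb R^d$ for each routing node and a vector $v_j\in\mathbb R^d$ for each leaf. The output is $\hat y=af$, where

$$f(x)=\sum_j\Lambda_j(x)\chi(v_j\cdot x),\qquad \Lambda_c(x)=\prod_{i\prec c}\phi(\tau_{ic}\,\beta w_i\cdot x).$$

This is a DLGN with $D$ layers and $2^D$ paths. Its path coefficients are $\pm a$, and its gates are shared, up to sign, along a tree. It is also a soft decision tree (Jordan & Jacobs, 1994). The factor $\Lambda_c$ is the *lens* that the earlier layers present to node $c$.

### 2.3 The Training Setting

The *spread* $Z_i=\Pi_i\theta$ of a subtree lists its routers and the deviations of its leaf vectors from their mean. The map $\Pi_i$ is an orthogonal projection.

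Routers start uniformly on the sphere of radius $\sigma$, and leaf vectors start at zero. Each iteration does the following.

1. Draw $B$ fresh examples. Update all gates by a gradient step of size $2\eta/a$ on the mean logistic loss $\log(1+e^{-y\hat y})$.
2. Normalize each $v_j$ to unit length.

Time starts after the first iteration and advances by $\eta$ per iteration. At positive multiples of $\Theta$, each router receives an independent *kick* of uniform direction and length $\nu\min(1,\|Z_i\|)$. This is a multiplicative version of the perturbations of Jin et al. (2017). Training stops at time $T=J\Theta$.

Given $\varepsilon\in(0,1/2)$, set $P=\lceil d/\varepsilon\rceil$. Each entry of the list

$$P,\ \rho,\ 1/\kappa,\ R,\ \beta,\ J,\ 1/\nu,\ 1/\varepsilon_0,\ \Theta,\ 1/\eta,\ B \tag{1}$$

is the $K$-th power of its predecessor, where $K$ is a sufficiently large absolute integer. The entries $\kappa,R,\varepsilon_0$ are used only in the analysis. Finally, $a=1/B$ and $L:=\log(1/\sigma)=\sqrt J\,\Theta$.

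The symbols $O,\lesssim,\asymp$ hide absolute constants. For an entry $z$ of (1), $O_z$ hides a factor $z^{C}$ and $\Omega_z$ hides a factor $z^{-C}$. Here $C$ is absolute and **independent of $K$**, so the next entry of (1) dominates any such factor.

## 3 LEARNING DYNAMICS OF THE TREE DLGN

### 3.1 Recovery and Order of Emergence

For $0\le p\le D-2$, define

$$T_p=\frac{\pi^{3/2}\,n\log(1/\sigma)}{\sqrt2\,\beta}\left[\sqrt{1-\frac1n}+\Big(1-\frac1{\sqrt2}\Big)\sum_{l=1}^p\sqrt{1-\frac{2^l}n}\right].$$

**Theorem 3.1 (End-to-end recovery).** *For every COB-ODT, training uses $(d/\varepsilon)^{O(1)}$ examples and arithmetic operations. With probability at least $1-\varepsilon$, the following hold for some presentation of the tree.*

*(a) At time $T$, we have $\Pr[\operatorname{sign}\hat y\ne y]\le\varepsilon$ and $\|v_j-u_j\|\le\varepsilon$ for every leaf.*

*(b) Every router of level $p$ satisfies $\|\beta w_i\|\le\varepsilon$ until time $(1-P^{-2})T_p$. From time $(1+P^{-2})T_p<T$ until time $T$, it satisfies*

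$$\|\beta w_i\|\ge1/\varepsilon,\qquad \big\|\,w_i/\|w_i\|-u_i\big\|\le\varepsilon .$$

The windows in (b) are disjoint, so each routing level is captured while all deeper routers are still dormant. Away from the leaves, $T_p/T_0\approx1+0.293\,p$.

### 3.2 Second-Order Analysis

Training approximates gradient ascent on $F(\theta)=\mathbb E[yf]$, with the leaf vectors constrained to spheres. Let $k_i=n2^{-|i|}$ be the number of leaves under $i$, and set

$$e_i=\frac1{\sqrt{k_i}}\sum_{j\succeq i}u_j,\qquad h_i=\frac1{\sqrt{k_i}}\sum_{j\succ i}\tau_{ij}u_j,\qquad \delta_i=\frac1{\sqrt{k_i}}\sum_{j\succ i}\tau_{ij}v_j .$$

The $h_i$ are Haar wavelets on the true leaves, and the $\delta_i$ are Haar coefficients of the learned leaves. Similar tree modes govern the linear networks of Saxe et al. (2019). For independent standard normals $G_1,G_2$, put

$$A(s)=\mathbb E\big[\operatorname{sign}(G_1)\,\chi(sG_1+\sqrt{1-s^2}\,G_2)\big],\qquad g_p=\frac{\beta\,2^{p/2}A'(\sqrt{2^p/n})}{\sqrt{2\pi}\,n}.$$

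**Theorem 3.2 (Root-selecting lens).** *Let $b$ be a routing node of level $p$, and replace $\Lambda_b$ by $\mathbb 1_b$. Consider the point where the routers of its subtree vanish and its leaf vectors equal $e_b$. This point is critical for the parameters of the subtree.*

*For every routing node $i\succeq b$, the Hessian of $F$ preserves the tangent vectors in the range of $\Pi_i$. On that space its top eigenvalue is $(1+O(1/\beta))2^{-|i|/2}g_p$, with spectral gap $\gtrsim n^{-5/2}$. The only nonzero components of the top unit eigenvector are*

$$w_i=(2^{-1/2}+O(1/\beta))\,u_b,\qquad \delta_i=(2^{-1/2}+O(1/\beta))\,h_b .$$

Thus every router in the subtree is drawn toward its first split $u_b$, and the highest router grows fastest. The coupling responsible is the leaf–ancestor coupling found by Anonymous (2027).

That coupling does not by itself select the split. It is exactly as strong for the incorrect assignment $w_i\propto h_b$, $\delta_i\propto u_b$. The tie is broken in favor of the true split by the convexity of $A$.

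### 3.3 Trajectory Analysis Beyond Second Order

Write $\beta w_i=r_iu_i+\omega_i$ with $\omega_i\perp u_i$. Let $K_0$ be the absolute constant chosen in Appendix A.6. Call a node $b$ *ready* if:

- its strict ancestors have $r_i\ge\Theta^{1/3}$ and $\|\omega_i\|\le K_0+2$; and
- the leaf vectors of its subtree are within $\sqrt{\varepsilon_0}$ of $e_b$.

When $b$ is learned, its two groups of leaves travel along the arcs

$$v_{b\pm}(\alpha)=\cos\alpha\,e_b\pm\sin\alpha\,h_b,\qquad 0\le\alpha\le\pi/4,$$

which end at $e_{b\pm}$.

**Theorem 3.3 (Self-sharpening lens).** *Work on the sampling event of Lemma A.3. Suppose that at some time $b$ is ready, $\varepsilon_0\le\|Z_b\|\le2\varepsilon_0$, and $\|Z_{b\pm}\|\le\sigma^{1/4}$. Suppose that $Z_b$ makes angle $O_\beta(\nu)$ with the eigenvector of Theorem 3.2, and that the bounds on the ancestors persist.*

*Then, after time $O_R(1/\beta)$, we have $r_b\ge3R/2$ and $\|\omega_b\|\le\kappa/2$. The leaves under $b\pm$ are then within $\alpha_0/R$ of $v_{b\pm}(\alpha_0)$, where $1/\beta\le\alpha_0=O_R(1/\beta)$. Until then they stay within $1/R$ of $e_b$.*

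We call this interval the *launch* of $b$. Different nodes launch at different times, and their subtrees then pull on the routers above them. We must show that these forces do no damage.

Assign to each node $b$ of a routing level $p$ an angle $\alpha_b\in\{0\}\cup[1/\beta,\pi/4]$. The *captured* nodes are those of level below $p$, together with those of level $p$ having $\alpha_b>0$. Let $U_p=\operatorname{span}\{u_i:|i|\le p\}$. Split $\omega_i=\omega_i'+\omega_i''$, where $\omega_i'$ is the projection onto $U_p$ if $|i|<p$, and is zero if $|i|=p$. The state is *$p$-regular* if:

- every captured node has $r_i\ge R$, $\|\omega_i'\|\le K_0+1$ and $\|\omega_i''\|\le\kappa$;
- when $\alpha_b>0$, the leaves under $b\pm$ are within $\alpha_bR^{-1/3}$ of $v_{b\pm}(\alpha_b)$;
- when $\alpha_b=0$, the leaves under $b$ are within $R^{-1/3}$ of $e_b$.

**Theorem 3.4 (Self-correcting lens).** *At a $p$-regular state, gradient ascent on $F$ satisfies, for every captured node,*

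$$\dot r_i\ge\frac2{r_i^2},\qquad \frac{d\|\omega_i'\|}{dt}\le-\frac1{r_i}\ \text{ if }\|\omega_i'\|\ge K_0,\qquad \frac{d\|\omega_i''\|}{dt}\le-\frac1{r_i}\ \text{ if }\|\omega_i''\|\ge\frac\kappa2 .$$

The correct component keeps growing while the error stays bounded. In this model, this proves the attraction hypothesized by Banerjee et al. (2025). It is also an instance of the backward feature correction of Allen-Zhu & Li (2023).

This correction is what makes our bound polynomial. Losing a polynomial factor in accuracy at each level would give only $d^{O(D)}$. Instead, each level restores the accuracy of its ancestors before the next one begins.

## 4 SCOPE AND BROADER INTERPRETATION

The feedback is necessary in this training procedure. If the lens $\Lambda_j$ is replaced by $1/n$ in the leaf updates, all leaves remain equal. Every router then has zero gradient forever, with or without kicks.

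Theorem 3.1 has the following limitations.

- Its exponent is very large. The initialization is exponentially small, although $\log(1/\sigma)$ is polynomial.
- Routers have a larger gain than leaves: $\beta\gg\rho$.
- The path coefficients are fixed and small, so the logistic loss is nearly linear in the output. The proof applies equally to the hinge loss with $a=1$ and step size $\eta$, since that loss equals $1-yf$.
- The kicks supply anti-concentration. We have not proved that sampling noise can replace them.
- The proof uses orthogonality, balance and gate sharing along a tree. It does not cover the DLGN with all $M^L$ paths, or ReLU networks.

## 5 CONCLUSION

Feedback between lenses and separators suffices to learn a COB-ODT of any depth in polynomial time. The root-to-leaf order comes from the dynamics, because each additional level divides a router's growth rate by $\sqrt2$. Joint training also keeps the solution accurate, as the descendants of a gate continue to correct it after its capture.

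## A APPENDIX

### A.1 Notations and Gaussian Identities

The *leaf span* is $\operatorname{span}\{u_j\}$, and $x^\circ$ is the projection of $x$ onto its orthogonal complement. Directions in that complement are *non-leaf*. We write $y_c$ for the label obtained by starting the traversal at $c$.

Negating all leaf coordinates negates $y_c$, and negates $v\cdot x$ for $v$ in the leaf span. We refer to the resulting cancellations as *parity*.

Let $\mathbb E_b$ denote expectation conditional on reaching $b$. Under $\mathbb E_b$, the coordinates in an orthonormal basis extending the $u_i$ are independent normals or half-normals. Hence

$$\|z\|^2/3\le\mathbb E_b(z\cdot x)^2\le D\|z\|^2. \tag{2}$$

The logistic law is the law of $\Sigma G$, where $G$ is standard normal and $\Sigma>0$ is independent of $G$ (Andrews & Mallows, 1974). In particular $\mathbb E\Sigma^2<\infty$. Put $\lambda=(1+\Sigma^2/\rho^2)^{-1/2}$ and $A_\lambda(s)=\frac2\pi\arcsin(\lambda s)$. The arcsine formula for correlated Gaussian signs gives $A=\mathbb EA_\lambda$. Define

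$$\tilde A(s)=\mathbb E[\lambda^2sA_\lambda'(s)]\in[0,sA'(s)].$$

For $0\le s\le1$, differentiation gives

$$1\lesssim A'(0)\le A'(s)\le\frac{A'(0)}{\sqrt{1-s^2}},\qquad A''(s)\gtrsim s,\qquad A(s)\le s, \tag{3}$$

$$sA'(s)-(1-s^2)A''(s)=\frac2\pi\,\mathbb E\frac{\lambda s(1-\lambda^2)}{(1-\lambda^2s^2)^{3/2}}\gtrsim\frac s{\rho^2}. \tag{4}$$

Since $\mathbb E(1-\lambda^2)=O(\rho^{-2})$, for $0<s^2\le1/2$ we also have

$$A'(s)=\frac{2+O(\rho^{-2})}{\pi\sqrt{1-s^2}},\qquad \vartheta:=1-\frac{\tilde A(s)}{sA'(s)}=O(\rho^{-2}). \tag{5}$$

Let $v$ be a unit vector with $s=v\cdot u_j\ge0$. Differentiating the arcsine formula in the covariance and in the variance gives

$$\mathbb E[\operatorname{sign}'(x_j)\chi'(v\cdot x)]=A'(s),\qquad \mathbb E[\operatorname{sign}(x_j)\chi''(v\cdot x)]=-\tilde A(s),$$

with distributional derivatives of sign. Gaussian integration by parts gives $\mathbb E[\operatorname{sign}''(x_j)\chi(v\cdot x)]=-sA'(s)$. With $z_j=z\cdot u_j$, it also gives

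$$\mathbb E[\operatorname{sign}(x_j)\chi'(v\cdot x)\,x]=A'(s)u_j-\tilde A(s)v, \tag{6}$$

$$\mathbb E[\operatorname{sign}(x_j)\chi(v\cdot x)(z\cdot x)^2]=A(s)\|z\|^2+A'(s)\big[2z_j(v\cdot z)-sz_j^2\big]-\tilde A(s)(v\cdot z)^2. \tag{7}$$

Finally, the exponential tails of $\phi$ imply

$$\big|\phi(rx_i+\omega\cdot x)-\mathbb 1(x_i>0)\big|\le\Big(\frac{1+\|\omega\|\|x\|}{r|x_i|}\Big)^{1/2}. \tag{8}$$

The function $|x_i|^{-1/2}$ is integrable. So, when $\|\omega\|\lesssim1$, replacing this gate by its indicator costs $O_\rho(r^{-1/2})$ against any fixed power of $1+\|x\|$.

### A.2 Two Curvature Lemmas

Let $c$ be a node with sibling $\bar c$. Put $\mathsf t=k_c^{-1/2}$ and

$$v=\cos\gamma\,e_c+\sin\gamma\,e_{\bar c},\qquad s=\mathsf t\cos\gamma,\qquad 0\le\gamma\le\pi/4.$$

This is $v_c(\alpha)$ with $\gamma=\pi/4-\alpha$. At the root we take $\gamma=0$.

**Lemma A.1.** *Let $F_c(v)=\mathbb E_c[y\chi(v\cdot x)]$ on the unit sphere. Its gradient flow preserves this arc, with $\dot\gamma=-\mathsf tA'(s)\sin\gamma$. On the arc, its spherical Hessian is at most $-\Omega_\rho(1)I$.*

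*Proof.* By parity, the gradient lies in the leaf span, and the Hessian does not couple leaf and non-leaf directions. On the leaf span, $F_c(v)=k_c^{-1}\sum_{j\succeq c}A(v\cdot u_j)$, which gives the flow.

For a unit tangent $z$ in the leaf span, the Hessian is

$$A''(s)\,k_c^{-1}\sum_{j\succeq c}z_j^2-sA'(s).$$

The average of $z_j^2$ is at most $1-s^2$. For $k_c=1$ this follows from $z\perp v$, and otherwise from $1/k_c\le1/2\le1-s^2$. Now apply (4).

For a unit non-leaf $z$, (6) shows that the Hessian is $-\tilde A(s)\,\mathbb E_c(z\cdot x)^2-(sA'(s)-\tilde A(s))$. By (2), this is at most $-sA'(s)/3$. ∎

For distinct nodes $c,c'$ of the same level, with arc points $v,v'$, define on the leaf span

$$Q(z)=\mathbb E\big[(y_c-y_{c'})(\chi(v\cdot x)-\chi(v'\cdot x))(z\cdot x)^2\big].$$

**Lemma A.2.** *(i) If $c,c'$ have different parents, then $Q(z)\gtrsim n^{-3/2}\|z\|^2$ for all angles $\gamma,\gamma'\in[0,\pi/4]$.*

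*(ii) Let $c=b+$ and $c'=b-$ have the same angle $\alpha$. Then $Q$ is block diagonal with respect to $e_b$, $h_b$ and their complement. On the complement,*

$$Q(z)\ge\big(A(\mathsf t\cos\gamma)-A(\mathsf t\sin\gamma)\big)\|z\|^2\gtrsim\mathsf t\alpha\|z\|^2.$$

*Moreover, $Q(e_b),Q(h_b)\gtrsim\mathsf t\min(\rho\alpha,1)\rho^{-3}$.*

*Proof.* (i) Write $C=\cos\gamma$, $S=\sin\gamma$, $z_e=z\cdot e_c$, $z_v=z\cdot v$ and $\mu=A'(s)/A'(0)$. Let $z_\perp$ be the projection of $z$ onto the part of $\operatorname{span}\{u_j:j\succeq c\}$ orthogonal to $e_c$. Primes denote the same quantities for $c'$.

By (3), $\mu\ge1$ and $\mu S\le1$. Also, either $z_\perp=0$ or $\mu\mathsf t^2\le1$. Over $j\succeq c$, the averages of $z_j$ and $z_j^2$ are $\mathsf tz_e$ and $\mathsf t^2(z_e^2+\|z_\perp\|^2)$. Averaging (7) therefore gives

$$Q(z)\ge\big(A(s)-sA'(0)\big)\|z\|^2+\mathsf tA'(0)\,W,$$

where

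$$\begin{aligned}W={}&(C+C')\|z\|^2-C\|z_\perp\|^2-C'\|z'_\perp\|^2-2(z_ez_v'+z_e'z_v)\\&+\mu\big[2z_ez_v-C(z_e^2+z_v^2)\big]+\mu'\big[2z_e'z_v'-C'(z_e'^2+z_v'^2)\big].\end{aligned}$$

By (3), $A(s)-sA'(0)\gtrsim n^{-3/2}$. It remains to show $W\ge0$.

In the plane of $e_c,e_{\bar c}$, take orthonormal coordinates with $z_e,z_v=\cos(\gamma/2)z_1\pm\sin(\gamma/2)z_2$. Do the same in the primed plane, which is orthogonal to it. The first bracket equals $S^2(z_1^2-z_2^2)$, and

$$\begin{aligned}2(z_ez_v'+z_e'z_v)&=2\sqrt{(1+C)(1+C')}\,z_1z_1'-2\sqrt{(1-C)(1-C')}\,z_2z_2'\\&\le(1+C')z_1^2+(1+C)z_1'^2+(1-C)z_2^2+(1-C')z_2'^2 .\end{aligned}$$

In the resulting lower bound for $W$, the coefficient of $z_1^2$ is $C-1+\mu S^2\ge C-C^2\ge0$. That of $z_2^2$ is $2C+C'-1-\mu S^2\ge\sqrt2-1$. The primed coefficients are symmetric, and all remaining coefficients are positive.

(ii) Averaging (7) separates the plane of $e_b,h_b$ from its complement. On the complement,

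$$Q(z)\ge\|z\|^2\int_{\mathsf tS}^{\mathsf tC}\big[2A'(u)-\mathsf t^2(uA'(u))'\big]\,du,$$

and the second term can be omitted when $k_c=1$. When $k_c\ge2$, (4) gives $\mathsf t^2(uA')'\le\mathsf t^2A'/(1-u^2)\le A'$. This proves the bound, since $C-S=\sqrt2\sin\alpha$.

For $z$ in the plane, replace $y_{b\pm}$ by its conditional mean $\bar y(e_{b\pm}\cdot x)$. Here $\bar y(u)=2\Phi(u/\sqrt{k_c-1})-1$, with $\Phi$ the normal distribution function, and $\bar y=\operatorname{sign}$ if $k_c=1$. Both differences in the integrand have the sign of $h_b\cdot x$. Their product is thus nonnegative. It is also even in $h_b\cdot x$, so the cross term between $e_b$ and $h_b$ vanishes.

Restrict to the event $1/(2\rho)\le e_b\cdot x\le1/\rho$, $h_b\cdot x\ge2$, which has probability $\gtrsim1/\rho$. On it the two differences are $\gtrsim\mathsf t$ and $\gtrsim\min(\rho\alpha,1)$, and $(z\cdot x)^2\gtrsim\rho^{-2}$ for $z=e_b,h_b$. ∎

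### A.3 From SGD to a Differential Equation

Let $G(\theta;x)=\nabla_\theta(yf)$ and $\bar G=\mathbb EG$. Define $X(\theta)$ by multiplying each leaf component of $\bar G$ by $I-v_jv_j^\top$. On the convex set where all $\|v_j\|\le1$, the $\theta$-derivatives of $f$ up to order three are $O_\beta((1+\|x\|)^3)$, however large the routers are.

If $Z_i=0$, the routers of that subtree have zero gradient and its leaves have equal gradients, for every example. Temel (2026) notes the same invariance. Thus $\Pi_iG=\Pi_iX=0$ there. Consequently $\|\Pi_iG\|\le O_\beta((1+\|x\|)^3)\|Z_i\|$, and

$$\Pi_iX(\theta)=H_i(\theta)Z_i,\qquad H_i(\theta)=\int_0^1\Pi_i\,\mathrm DX(\theta-uZ_i)\,\Pi_i\,du.$$

The map $H_i$ has norm and Lipschitz constant $O_\beta(1)$.

Interpolate each iteration by taking a fraction of its step and normalizing the leaves.

**Lemma A.3.** *With probability at least $1-\varepsilon/2$, the following hold. At time zero, the leaves are within $O_\beta(\eta)$ of $e_\varnothing$, and $\sigma\le\|Z_i\|\le O_\beta(\sigma)$ for every routing node. Between kicks, up to time $T$,*

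$$\dot\theta=X(\theta)+O_\beta(\eta),\qquad \dot Z_i=H_i(\theta)Z_i+O_\beta(\eta\|Z_i\|). \tag{9}$$

*Proof.* The step is $\eta\hat G$, where $\hat G$ is the batch mean of $2\phi(-ayf)G$. Since $|2\phi(-ayf)-1|\le a=1/B$, conditionally on the past we have

$$\mathbb E\|\hat G-\bar G\|^2=O_\beta(1/B),\qquad \mathbb E\|\Pi_i(\hat G-\bar G)\|^2=O_\beta(1/B)\|Z_i\|^2.$$

Apply Markov's inequality and a union bound over the $O(nT/\eta)$ pairs of nodes and steps. With the stated probability, these errors never exceed $\eta$ and $\eta\|Z_i\|$, respectively.

At the first iteration, the router gradients vanish and

$$\bar G_j=\frac{\rho}{2n}\sqrt{\frac2{\pi n}}\,e_\varnothing+O_\beta(\sigma).$$

The empirical leaf gradients differ from one another by $O_\beta(\sigma)$. Normalizing gives the claims at time zero.

At time $u\in[0,\eta]$ into a later step from $\theta_0$, a leaf has velocity $(I-v_jv_j^\top)\hat G_j+uN(v_j,\hat G_j,u)$. Here $v_j$ is evaluated at $\theta_0$, and $N$ is bounded and Lipschitz with constants $O_\beta(1)$. So $\dot\theta-X(\theta)$ is the sum of three terms: the projected sampling error, $uN$, and $X(\theta_0)-X(\theta)$. Each is $O_\beta(\eta)$.

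The $\Pi_i$-parts of the first two terms are $O_\beta(\eta)\|\Pi_i\theta_0\|$. To see this for the leaves, subtract the formulas for two leaves under $i$, and use the bounds on $\Pi_i(\hat G-\bar G)$ and $\Pi_i\hat G$. The same subtraction shows that $Z_i$ changes by a relative amount $O_\beta(\eta)$ during the step. The third term is then handled by $\Pi_iX=H_iZ_i$. ∎

We record two consequences. First, $\log\|Z_i\|$ changes at rate $O_\beta(1)$, and a round of kicks changes $Z_i$ by at most $\sqrt n\,\nu\|Z_i\|$.

Second, suppose the strict ancestors of $c$ have $r_i\ge r$ and $\|\omega_i\|\le K_0+2$. For $j\succeq c$ we have $\Lambda_j=\Lambda_c/k_c+O_\beta(\|Z_c\|\|x\|)$. By (8) and (9),

$$\dot v_j=n^{-1}\nabla F_c(v_j)+O_\rho(r^{-1/2})+O_\beta(\|Z_c\|+\eta).$$

Let $v(t)$ follow $n^{-1}\nabla F_c$ on the arc. By Lemma A.1 and Taylor's theorem, while $\|v_j-v\|\le\kappa$,

$$\frac d{dt}\|v_j-v\|\le-\Omega_\rho(1)\|v_j-v\|+O_\rho(r^{-1/2})+O_\beta(\|Z_c\|+\eta). \tag{10}$$

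### A.4 Proof for Theorem 3.2

Here and in A.5, let $s=k_b^{-1/2}$, $u=u_b$, $e=e_b$ and $h=h_b$. Write $z\odot z'=zz'^\top+z'z^\top$, and define

$$m(r)=\mathbb E\psi(r|x_b|),\qquad\psi_1(r)=\mathbb E\psi'(rx_b),\qquad M_r=\mathbb E_b[y\,\psi'(rx_b)\chi'(e\cdot x)\,xx^\top].$$

By parity, only the blocks of $M_r$ between leaf and non-leaf directions survive. Conditional on reaching $j\succ b$, the mean of $\psi'(rx_b)x^\circ$ is

$$\tau_{bj}m'(r)u+\sqrt{2/\pi}\,\psi_1(r)\sum_{i\prec j,\ i\ne b}\tau_{ij}u_i.$$

Multiply by (6) and average over $j$. This gives

$$\frac{M_r}{sA'(s)}=m'(r)\,u\odot h+\sqrt{2/\pi}\,\psi_1(r)N, \tag{11}$$

where, with the first sum over routing nodes,

$$N=\sum_{i\succ b}2^{-(|i|-p)/2}u_i\odot h_i+\vartheta\Big(\sum_{i\prec b}\tau_{ib}u_i\Big)\odot e.$$

The summands act on orthogonal planes. By (5), $\|N\|\le2^{-1/2}$. Also $m'(0)=\sqrt{2/\pi}\,\psi_1(0)=(2\pi)^{-1/2}$.

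The point in the theorem is critical by Lemma A.1 and the invariance in A.3. Let $\mathcal S\succeq0$ be minus the spherical Hessian of $F_b$ at $e$. Expand $\phi(\pm t)=(1\pm\psi(t))/2$, and pass to the orthonormal Haar coordinates of the leaf displacements. Apart from the mean displacement, which decouples, the second-order part of $F$ is

$$\frac1n\sum_{i\succeq b}\Big[\beta\sqrt{k_i}\,w_i^\top M_0\delta_i-\frac12\delta_i^\top\mathcal S\delta_i\Big].$$

So there is one Hessian block for each routing node. The proof of Lemma A.1 gives

$$\mathcal Su=sA'(s)\,u,\qquad\mathcal Sh=\big(sA'(s)-A''(s)/k_b\big)h.$$

Put $g=2^{-|i|/2}g_p$. In the block of $i$, each of the pairs $(w_i,\delta_i)=(u,h)$ and $(h,u)$ carries a matrix

$$\begin{pmatrix}0&g\\g&-\mu\end{pmatrix},\qquad 0\le\mu\lesssim g/\beta.$$

Its top eigenvalue $(\sqrt{\mu^2+4g^2}-\mu)/2$ has derivative at most $-1/4$ in $\mu$. The first pair has the smaller $\mu$, by $A''(s)/(nk_b)\gtrsim n^{-5/2}$.

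The rest of this block, and the blocks of all descendants, have eigenvalues at most $g/\sqrt2$. The claimed eigenvalue, gap and eigenvector follow. ∎

### A.5 Proof for Theorem 3.3

**The fast system.** Put $\xi=\beta w_b$, $\delta=\beta\delta_b$ and $\zeta=(\xi,\delta)$. With $P_e=I-ee^\top$, define

$$\mathcal G(\xi,\delta)=\frac{\mathbb E_b[y\,\psi(\xi\cdot x)\chi'(e\cdot x)(P_e\delta\cdot x)]}{sA'(s)}.$$

Consider a time interval of length $O_R(1/\beta)$. Leaves move at speed $O_\rho(1)$, so they remain within $O_R(1/\beta)$ of $e$. Also $\|Z_{b\pm}\|\le\sigma^{1/5}$ throughout.

The mean leaf vectors under $b\pm$ are $v_\pm=\bar v\pm s\delta/\beta$, where $\bar v$ is the mean under $b$. Up to errors $O_\beta(\Theta^{-1/6})$, (8) and (9) give

$$\begin{aligned}\dot\xi&=\beta^22^{-p}\,\mathbb E_b\big[y\,\phi'(\xi\cdot x)(\chi(v_+\cdot x)-\chi(v_-\cdot x))\,x\big],\\ \dot v_\pm&=n^{-1}(I-v_\pm v_\pm^\top)\,\mathbb E_b\big[y(1\pm\psi(\xi\cdot x))\chi'(v_\pm\cdot x)\,x\big].\end{aligned}$$

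Expand in $v_\pm$ around $e$. In the sum of the two leaf equations the zeroth-order terms cancel, because $\nabla F_b(e)=0$. Thus $\dot{\bar v}=O_R(1/\beta)$, and

$$\|\bar v-e\|=O_R(\beta^{-2}). \tag{12}$$

Now multiply time by $\beta A'(s)/n$, and use primes for derivatives of trajectories in this time. The router equation and the difference of the leaf equations become

$$\zeta'=\nabla\mathcal G(\zeta)+O_R(1/\beta)\|\zeta\|+O_\beta(\Theta^{-1/6}). \tag{13}$$

**A reference orbit.** By (6) and (11), the exact gradient flow of $\mathcal G$ preserves the plane $\zeta^*=(ru,\ell h)$. On this plane,

$$r'=\ell\,m'(r),\qquad\ell'=m(r).$$

Take the orbit $\ell^2=2\int_0^rm/m'$. The function $m$ is concave, with $m\asymp\min(r,1)$ and $m'\asymp(1+r^2)^{-1}$. Concavity gives $(m/m')'\ge1$. Hence

$$r\le\ell\le m/m',\qquad\ell^2\asymp r^2+r^3,\qquad \ell/r=1+O(r^2)\ \text{ as }r\to0. \tag{14}$$

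Start this orbit at $\ell=\|\zeta\|/\sqrt2\asymp\beta\varepsilon_0$. The hypotheses give $\|\zeta-\zeta^*\|=O(\ell/\beta)$ at that time. Stop it at $r=2R$.

Since $\ell'\gtrsim\min(\ell,1)$, this takes rescaled time $O(\log(1/\varepsilon_0)+R^{3/2})$. That is $O(R^{3/2})$, because $\log(1/\varepsilon_0)=K^4\log R\le R$. The original duration is therefore $O_R(1/\beta)$, as assumed.

**Curvature along the orbit.** We claim that

$$\lambda_{\max}\big(\nabla^2\mathcal G(\zeta^*)\big)\le\big(1+O(\min(\ell,1))\big)\,\ell'/\ell. \tag{15}$$

The $\delta\delta$ block vanishes, and the mixed block is $M_rP_e/(sA'(s))$. The reference plane is invariant, so it splits off. Its $\xi\xi$ entry is $\ell m''(r)\le0$.

For $z\perp u$, the $\xi\xi$ form is $-\ell\,\psi_2(r)Q_0(z)$, where $\psi_2(r)=\mathbb E|\psi''(rx_b)|$ and

$$Q_0(z)=\frac{\mathbb E_b[(y_{b+}-y_{b-})\chi'(e\cdot x)(h\cdot x)(z\cdot x)^2]}{2sA'(s)}.$$

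By parity, $Q_0$ separates leaf and non-leaf directions. On non-leaf directions it equals $\mathbb E_b(z\cdot x)^2$, by (6). On the leaf span it is the limit of $Q/(4\alpha sA'(s))$ as $\alpha\to0$ in Lemma A.2(ii). Thus $h$ splits off with $Q_0(h)\ge0$. For $z\perp u,h$,

$$Q_0(z)\gtrsim\|P_ez\|^2+\rho^{-2}(e\cdot z)^2\gtrsim\|P_eNz\|^2,$$

where the last step uses $p\vartheta^2\lesssim\rho^{-2}$.

By (11), the pairs $(u,h)$ and $(h,u)$ have eigenvalues at most $m'(r)$. By (14), this is at most $\ell'/\ell$.

The remaining block has eigenvalues at most $m'(0)$. For $r\le1$, we have $m'(0)\le(1+O(r))m'(r)$, which proves (15). For $r\ge1$, completing the square bounds these eigenvalues by $O(\psi_1^2/(\ell\psi_2))$. Since $\psi_1\lesssim1/r\lesssim\psi_2$, this is $O(1/\ell)=O(\ell'/\ell)$. So (15) holds in both cases.

**Comparison.** Put $E=\|\zeta-\zeta^*\|/\ell$. Near the orbit, the third derivatives of $\mathcal G$ are $O_R(1)$. While $E\le\beta^{-1/2}$, (13) and (15) give

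$$E'\le\big[O(\min(\ell,1))\,\ell'/\ell+O_R(\beta^{-1/2})\big]E+O_R(1/\beta).$$

The bracket integrates to $O(\log R)$. At most one kick occurs, and it adds $O_\beta(\nu)$ to $E$. Grönwall's inequality therefore gives $E=O_R(1/\beta)$ throughout.

This proves the bounds on the router. At the end, set $\alpha_0=s\ell/\beta$. Then $1/\beta\le\alpha_0=O_R(1/\beta)$. By (12), the leaves equal $e\pm\alpha_0h+O_R(\beta^{-2})$, which is within $\alpha_0/R$ of $v_{b\pm}(\alpha_0)$. ∎

### A.6 Proof for Theorem 3.4

Fix a captured node $i$, and drop the index from $r_i$ and $\omega_i$. Set $\alpha=\alpha_i$ if $|i|=p$, and $\alpha=1$ otherwise. If $f_\pm$ are the outputs of the two subtrees, then

$$\frac{d}{dt}(\beta w_i)=\beta^2\,\mathbb E\big[y\,\Lambda_i\,\phi'(rx_i+\omega\cdot x)(f_+-f_-)\,x\big].$$

Let $c,c'$ be the nodes of level $p+1$ reached by starting the true tree at $i+$ and $i-$. Let $v,v'$ be their arc points, and put $\Delta=\chi(v\cdot x)-\chi(v'\cdot x)$. These quantities do not depend on $x_i$, and $|\Delta|\le O_\rho(\alpha\|x\|)$.

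**Reduction to the hyperplane.** Substitute $x_i=t/r$. Replace $\Lambda_i$ by $\mathbb 1_i$, then $f_+-f_-$ by $\Delta$, and the density of $x_i$ by $(2\pi)^{-1/2}$.

The moments of $\phi'(t+\omega\cdot x)\,dt$ are polynomially bounded in $|\omega\cdot x|$. Hence (8) still applies to the other captured gates. An uncaptured router only mixes nearly equal leaves. By regularity, the replacements change the rescaled integrals by $O_\rho(\alpha R^{-1/3})$.

Write $y_\pm=y_{i\pm}$, $x^\perp=x-x_iu_i$ and $I(u)=\int_0^\infty t\phi'(t+u)\,dt=\log(1+e^{-u})$. Integrating separately over $t>0$ and $t<0$ gives

$$\begin{aligned}\dot r&=\frac{\beta^2}{\sqrt{2\pi}\,r^2}\Big(\mathbb E\big[\mathbb 1_i\Delta\,(y_+I(\omega\cdot x)-y_-I(-\omega\cdot x))\big]+O_\rho(\alpha R^{-1/3})\Big),\\ \dot\omega&=\frac{\beta^2}{\sqrt{2\pi}\,r}\Big(V(\omega)+O_\rho(\alpha R^{-1/3})\Big),\end{aligned} \tag{16}$$

where

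$$V(\omega)=\mathbb E\big[\mathbb 1_i\Delta\,(y_+\phi(-\omega\cdot x)+y_-\phi(\omega\cdot x))\,x^\perp\big].$$

Replacing $\omega$ by $\omega'$ changes either expectation by $O_\rho(\alpha\kappa)$.

Put $q=\omega'\cdot x$ and $a_\pm=\pm\mathbb E[y_\pm\Delta\mid x^\circ]$. In the notation of A.2 there are two cases.

- If $|i|<p$, then $a_+=A(\mathsf t\cos\gamma)$ and $a_-=A(\mathsf t\cos\gamma')$. Both are $\asymp\mathsf t$ and depend only on the coordinates in $U_p$.
- If $|i|=p$, then $q=0$ and $a_+=a_-=A(\mathsf t\cos\gamma)-A(\mathsf t\sin\gamma)\gtrsim\mathsf t\alpha$.

**The radial component.** At $\omega'$, the first expectation in (16) is

$$\mathbb E[\mathbb 1_i(a_+I(q)+a_-I(-q))]\ge\Omega_\rho(\alpha),$$

since one of $I(\pm q)$ is at least $\log2$.

**The component $\omega'$.** By parity,

$$V(\omega')=\mathbb E\big[\mathbb 1_i(a_+\phi(-q)-a_-\phi(q))\,x^\perp\big].$$

This vector lies in $U_p$, and is zero when $|i|=p$. In both cases $\omega''\cdot V(\omega')=0$.

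Suppose $|i|<p$. Pointwise,

$$q\,(a_+\phi(-q)-a_-\phi(q))\le\max(a_+,a_-)-\tfrac12\min(a_+,a_-)|q|.$$

Under $\mathbb E_i$ the coordinates are independent normals or half-normals. Symmetrization and Khintchine's inequality thus give $\mathbb E_i|q|\gtrsim\|\omega'\|$. So there is an absolute constant $K_0$ such that $\omega'\cdot V(\omega')\le-\mathsf t/n$ whenever $\|\omega'\|\ge K_0$.

**The component $\omega''$.** Taylor expansion around $\omega'$ gives

$$\omega''\cdot V(\omega)=-\mathbb E\big[\mathbb 1_i\phi'(q)(y_+-y_-)\Delta\,(\omega''\cdot x)^2\big]+O_\rho(\alpha\|\omega''\|^3).$$

The leaf and non-leaf parts of $\omega''$ separate by parity. For the leaf part, condition on the coordinates in $U_p$, which determine $\mathbb 1_i,q,c,c'$, and apply Lemma A.2.

For the non-leaf part, integrating out the leaf coordinates leaves the factor $a_++a_-$. If $|i|<p$, then $\omega''\cdot x$ is independent of the coordinates in $U_p$. If $|i|=p$, then $q=0$ and (2) applies.

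The expectation is therefore at least $\Omega_\rho(\alpha)\|\omega''\|^2\,\mathbb E_i\phi'(q)$. By $\phi'(q)\ge e^{-|q|}/4$, Jensen's inequality and (2),

$$\mathbb E_i\phi'(q)\ge\tfrac14e^{-(K_0+1)\sqrt D}\gtrsim1/n.$$

For $\kappa/2\le\|\omega''\|\le\kappa$, we conclude that $\omega''\cdot V(\omega)\le-\Omega_\rho(\alpha\kappa^2)$.

By (1), each of the three main terms dominates its errors in (16). Since $\beta^2\alpha\ge\beta$, the stated inequalities follow. ∎

### A.7 Proof for Theorem 3.1

Work on the event of Lemma A.3. Let $t_b$ be the first time at which $\|Z_b\|\ge\varepsilon_0$. Define $s_\varnothing=0$ and $s_{b\pm}=t_b+2\Theta$. We say that $b$ *waits* during $[s_b,t_b]$.

**Step 1: growth during a wait.** Suppose that $b$ is ready throughout $[s_b,t]$, where $t\le t_b$. Let $i\succeq b$ be a routing node. Let $H$ be the Hessian of Theorem 3.2 on the range of $\Pi_i$, extended by zero on leaf displacements along $e_b$.

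Those displacements make up an $O_\beta(\sqrt{\varepsilon_0})$ fraction of $Z_i$, because $(v_j-v_{j'})\perp(v_j+v_{j'})$. So (8), (9) and the Lipschitz bound on $H_i$ give

$$\dot Z_i=HZ_i+O_\beta(\sqrt{\varepsilon_0}\,\|Z_i\|).$$

Let $q$ be the tangent of the angle between $Z_i$ and the top eigenline. The eigenvector has a component of size at least $1/2$ along $w_i=u_b$, and none on other routers. A coordinate of a uniform unit vector has density $O(\sqrt d)$. Hence, conditionally on the past, a kick produces $q\le\nu^{-2}$ except with probability $O(\nu\sqrt d)$. A union bound over all nodes and kicks costs $O(nJ\nu\sqrt d)\le\varepsilon/2$. Exclude this event.

Between kicks,

$$\dot q\le-\Omega_\rho(1)\,q+O_\beta(\sqrt{\varepsilon_0})(1+q^2).$$

The first term dominates for $\nu\le q\le\nu^{-2}$. So $q$ falls to $\nu$ within time $O_\rho(\log(1/\nu))<\Theta$. Later kicks raise it only to $O(\sqrt n\,\nu)$, and it returns to $\nu$ each time.

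Thus $q=O_\beta(\nu)$ from time $s_b+2\Theta$ onward. It follows that

$$\log\frac{\|Z_i(t)\|}{\|Z_i(s_b)\|}=(1+O(1/\beta))\,2^{-|i|/2}g_{|b|}(t-s_b)+O_\beta(\Theta). \tag{17}$$

**Step 2: the capture times.** Suppose that, up to time $t\le t_i$, every $b\preceq i$ has been ready whenever it was waiting. Define

$$W_i(t)=\sum_{b\preceq i}g_{|b|}\cdot\operatorname{length}\big([s_b,t_b]\cap[0,t]\big).$$

Between consecutive waits, $\log\|Z_i\|$ changes by $O_\beta(\Theta)$. The sum of all such errors is at most $L/\beta$. Summing (17) gives

$$\log\|Z_i(t)\|=-L+(1+O(1/\beta))\,2^{-|i|/2}W_i(t)+O(L/\beta). \tag{18}$$

Since $\log(1/\varepsilon_0)\le L/\beta$, the wait of $b$ ends when $W_b=(1+O(1/\beta))2^{|b|/2}L$. Apply (18) to its children. Since $1-2^{-1/2}>1/4$, we obtain

$$\|Z_{b\pm}\|\le\sigma^{1/4}\quad\text{until time }s_{b\pm}. \tag{19}$$

In particular, a child cannot reach its threshold before its wait begins. Up to factors $1+O(1/\beta)$, the root waits for time $L/g_0$. A node of level $l\ge1$ waits for time $(1-2^{-1/2})2^{l/2}L/g_l$. These durations all exceed $2\Theta$. Adding them and using (5) yields

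$$t_b=(1+O(\rho^{-2}))\,T_{|b|}. \tag{20}$$

The same calculation shows that $b$ cannot still be waiting after this window.

At time $t_b$, Step 1 and (19) supply the alignment and size hypotheses of Theorem 3.3, up to the sign of the eigenvector. If that sign is negative, negate $u_b$ and exchange its true subtrees. This negates $h_b$, preserves $e_b$ and $U_{|b|}$, and affects no previously captured node.

**Step 3: induction over levels.** Put $t^p=\min(T,\min_{|b|=p}t_b)$ for $p\le D-2$, and $t^{D-1}=T$. These times are nondecreasing, since $\|Z_{b\pm}\|\le\|Z_b\|$. We prove by induction that:

1. every node of level below $p$ has launched by time $t^p$, and $s_b\le t^p$ for all $|b|=p$;
2. every node of level at most $p$ is ready on $[s_b,\min(t_b,t^p)]$, where $t_b=\infty$ for leaves;
3. for $p\le D-2$, the state at $t^p$ is $p$-regular with all $\alpha_b=0$.

For $p=0$, this follows from Lemma A.3 and (10) at the root.

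Assume the statement for some $p\le D-2$, and consider $[t^p,t^{p+1}]$. For $|b|=p$, keep $\alpha_b=0$ until its launch ends. Then start $\alpha_b$ at $\alpha_0$, and let it follow the arc flow of Lemma A.1 multiplied by $1/n$. We show that, up to any first failure of $p$-regularity, all its inequalities hold with room to spare.

*Routers.* Always $r_i=O_\beta(T)$. So the error in (9) is negligible compared with the drifts in Theorem 3.4. Between kicks, $\dot r_i\ge r_i^{-2}$. The norms of $\omega_i'$ and $\omega_i''$ can rise above $K_0$ and $\kappa/2$ only through jumps.

Over the whole run, kicks contribute at most $\beta\nu J\le\kappa/4$. Passing from one value of $p$ to the next increases $\|\omega_i'\|$ by at most $\kappa$, and does not increase $\|\omega_i''\|$. Starting from the bounds of Theorem 3.3, every captured router therefore satisfies

$$r_i\ge5R/4,\qquad\|\omega_i'\|\le K_0+(D+1)\kappa,\qquad\|\omega_i''\|\le3\kappa/4.$$

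Moreover, $r_i\ge\Theta^{1/3}$ once time $\Theta/2$ has passed since its launch ended.

*Leaves.* A waiting node $b$ remains ready, by (10) with $v=e_b$. Hence Steps 1 and 2 apply, and its launch obeys Theorem 3.3.

At time $u$ after the launch ends, Lemma A.1 gives $\alpha_b\ge\max(\alpha_0,\Omega_\rho(1)\min(u,1))$. Before $t^{p+1}$ we also have $\|Z_{b\pm}\|\le\varepsilon_0$. By (10), the distance of each leaf from $v_{b\pm}(\alpha_b)$ is at most

$$\alpha_0/R+O_\rho(R^{-1/2})\min(u,1)\le\tfrac12\alpha_bR^{-1/3}.$$

These margins exceed the effect of any kick. So no first failure occurs, and the state is $p$-regular throughout the interval.

*Readiness of the children.* After time $t_b+\Theta$, the forcing in (10) is $O_\beta(\varepsilon_0)$. Also $\pi/4-\alpha_b$ decays exponentially at rate $\Omega_\rho(1)$. So both children are ready from $s_{b\pm}$ until $t^{p+1}$.

*Timing.* If $t^{p+1}<T$, apply (20) to a node attaining it. This gives $t^{p+1}=(1+O(\rho^{-2}))T_{p+1}$, and $T_{p+1}-T_p\gtrsim T_p/D$. Otherwise $t^{p+1}=T>2T_p$. In either case, Step 2 shows that every level-$p$ node finishes waiting more than $2\Theta$ before $t^{p+1}$.

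All nodes of level $p+1$ are therefore ready at $t^{p+1}$. Together with the router bounds, this completes the induction.

**Step 4: conclusion.** Before $t_b$, we have $\|\beta w_b\|\le\beta\varepsilon_0\le\varepsilon$. After the launch, $r_b\ge R$ and $\|\omega_b\|\le K_0+2$ until time $T$. With (20), this proves (b).

At time $T$ every leaf is ready, so $\|v_j-u_j\|\le\sqrt{\varepsilon_0}$. Let $f^*=\sum_j\mathbb 1_j\chi(x_j)$, which has the sign of $y$. By (8), $\mathbb E|f-f^*|=O_\rho(\sqrt{\varepsilon_0})$. Also $\Pr[|f^*|\le\varepsilon_0^{1/4}]\lesssim\varepsilon_0^{1/4}$. Markov's inequality gives

$$\Pr[\operatorname{sign}\hat y\ne y]=O_\rho(\varepsilon_0^{1/4})\le\varepsilon,$$

which proves (a).

Finally, training takes $1+T/\eta$ iterations with $B$ examples each, and the network has at most $d^2$ parameters. By (1), the total cost is $P^{O(1)}$. ∎
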